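# THE SLOWEST RATE OF CONVERGENCE IN MATRIX BALANCING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sinkhorn-Knopp algorithm balances a fully indecomposable nonnegative matrix at asymptotic rate $\sigma_2^2$, where $\sigma_2$ is the second singular value of the doubly stochastic limit. We determine how close this rate can be to 1 for $n\times n$ matrices whose nonzero entries differ by a factor of at most $\kappa$. Put $\Lambda=1+\kappa+\sqrt{\kappa^2+4\kappa}$ and $\mu=\kappa^{-1}\Lambda^{-(n-2)/4}$. For fixed $\kappa$, the least value of $1-\sigma_2$ is $(4+o(1))\mu/n$ for even $n$, and is within a factor $2^{1/4}+o(1)$ of this for odd $n$. When $n\equiv2\pmod 4$, there is an asymptotically extremal matrix that is symmetric. On this matrix, Gauss-Seidel balancing in any ordering needs asymptotically as many sweeps per digit as Sinkhorn-Knopp, and over-relaxation can at best reduce this to the order of its square root. We prove matching bounds for all symmetric matrices in the class. For the same values of $n$, the worst constant in the quadratic convergence of the exact Newton residual is of order $n^{3/2}/\mu^2$.

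**Key words.** Matrix balancing, Sinkhorn-Knopp algorithm, spectral gap, splitting methods, extremal matrices.

**AMS subject classifications.** 15B48, 15B51, 65F10, 65H10.

## 1. Introduction.

To balance a nonnegative matrix $A$ is to find positive vectors $r$ and $c$ for which $P=\mathcal D(r)A\mathcal D(c)$ is doubly stochastic, where $\mathcal D(x)=\operatorname{diag}(x)$. When $A$ is fully indecomposable, these vectors exist and are unique up to a scalar [14]. The Sinkhorn-Knopp algorithm (SK) finds them at an asymptotic rate of $\sigma_2^2$ per sweep through the rows and columns, where $\sigma_2$ is the second singular value of $P$ [8].

Knight and Ruiz [9] place SK in a family of inner-outer Newton iterations. They report that other splittings can be much faster on symmetric matrices, and that conjugate gradients do better still. They also point out that a single zero entry defeats the a priori bound of Franklin and Lorenz [4]. So how slow can SK be once zeros are allowed, and how much of the worst case can the other methods remove?

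Let $\mathcal M(n,\kappa)$, with $n\ge2$ and $\kappa\ge1$, be the set of fully indecomposable $n\times n$ matrices whose nonzero entries lie in $[1/\kappa,1]$. Throughout,
$$\Lambda=\Lambda(\kappa)=1+\kappa+\sqrt{\kappa^2+4\kappa},\qquad \mu=\kappa^{-1}\Lambda^{-(n-2)/4}.$$
Our main result (Theorems 3.2 and 4.1) is that
$$\inf_{A\in\mathcal M(n,\kappa)}(1-\sigma_2)=(4+o(1))\frac{\mu}{n}\qquad(n\text{ even}).\tag{1.1}$$
Asymptotic statements refer to $n\to\infty$ with $\kappa$ fixed, and are uniform in everything else. The lower bound holds for odd $n$ too, and we prove the explicit bound $1-\sigma_2\ge\mu/(38n)$ for every $n$. For zero-one matrices, the worst number of SK sweeps per digit is therefore of order
$$n\,(2+\sqrt5)^{n/4}=n\,(1.4346\ldots)^n.$$

We prepare an estimate for blocks of $P$ in §2. In §3 we show that the very weak links in $P$ must form a tree, in which only one edge matters. The extremal matrices are built in §4, and in §5 and §6 we use them to find the limits of the Gauss-Seidel, over-relaxed and Newton iterations.

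As in [9], linear rates are root-convergence factors: they are asymptotic, and refer to the worst convergent sequence and not to a particular starting vector. We write $e$ for a vector of ones, $\circ$ for the Hadamard product and $\|\cdot\|$ for the 2-norm. A square matrix has *support* if some column permutation makes its main diagonal positive.

The best general estimate we know of comes from bounds of order $n\log(n\kappa)$ on the logarithms of the scaling factors, due to Kalantari and Khachiyan [6] and Kalantari et al. [7]; see also [1, Lemma 3.2]. Combined with Fiedler's eigenvalue bound [3], they give $1-\sigma_2\ge(n\kappa)^{-O(n)}$. He [5] proves a global iteration bound for SK that takes $1-\sigma_2^2$ as a parameter, and gives spectral and density conditions for fast convergence. His examples include matrices with exponentially large scaling factors and a constant gap, so large factors alone do not force a slow asymptotic rate.

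Several of our ingredients are borrowed. Bounding scaling factors through the mass that crosses a cut follows [6, 7], and the passage from cuts to eigenvalues is in the spirit of [3]. Our examples modify the Hessenberg test matrix of Parlett and Landis [13], which is used in [9]. The square root gain from over-relaxation is classical [16], and was brought to SK in [10, 15].

## 2. Nearly balanced blocks.

If $P$ is close to block diagonal, then its blocks are close to doubly stochastic. We need to know how small the scaling factors can be inside such a block.

THEOREM 2.1. *Let $B$ be a nonnegative matrix of order $N$ with nonzero entries in $[1/\kappa,1]$, and let $r,c>0$. Suppose that $\mathcal D(r)B\mathcal D(c)$ has row and column sums at most 1 and total sum at least $N-\varepsilon$. If deleting row $i$ and column $j$ of $B$ leaves a matrix that has support or is empty, then*
$$r_ic_j\ge(1-2N\sqrt\kappa\,\varepsilon)\,\Lambda^{-(N-1)/2}.$$

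Given positive numbers $r_0,\dots,r_m$ and $c_0,\dots,c_m$, and a set $V\subseteq U=\{1,\dots,m\}$, define
$$F(V)=\min_{S\sqcup T=V}\Big(r_0+\sum_{k\in S}r_k\Big)\Big(c_0+\sum_{k\in T}c_k\Big).$$
We use the following inequality, which is proved at the end of the section.

LEMMA 2.2. *If $r_kc_k\le\kappa F(U\setminus\{k\})$ for all $k\in U$, then $F(U)\le\Lambda^{m/2}r_0c_0$.*

*Proof of Theorem 2.1.* Put $\eta=2\sqrt\kappa\,\varepsilon$. We may assume $N\eta<1$. Number the rows and columns from 0 to $m=N-1$ so that $i=j=0$ and $b_{kk}>0$ for $k\ge1$. Write $F_k=F(U\setminus\{k\})$.

In the scaled matrix, the rows $\{0\}\cup S$ have mass at least $|S|+1-\varepsilon$. At most $|S|$ of this lies in the columns $S$. If $k\in U\setminus S$, at most $1-r_kc_k/\kappa$ lies in column $k$. Since no entry of $B$ exceeds 1,
$$F(U)\ge1-\varepsilon,\qquad r_kc_k\le\kappa(F_k+\varepsilon).$$
Adding $k$ to the better side of an optimal partition for $F_k$ gives
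$$1-\varepsilon\le F(U)\le F_k+\sqrt{F_kr_kc_k}\le F_k+\sqrt\kappa\,(F_k+\varepsilon).$$
Hence $1\le2\sqrt\kappa(F_k+\varepsilon)$, and so $F_k+\varepsilon\le F_k/(1-\eta)$.

Lemma 2.2 now applies with $\kappa/(1-\eta)$ in place of $\kappa$. As $\Lambda(\kappa)/\kappa$ is decreasing,
$$r_0c_0\ge(1-\varepsilon)(1-\eta)^{m/2}\Lambda^{-m/2}\ge(1-N\eta)\Lambda^{-m/2}.\qquad\square$$

*Proof of Lemma 2.2.* Let $y>0$ solve $\kappa y(1+y)=1$, and put $q=1+1/(1+y)$. Since $y+y^2\le1$, we have
$$\Lambda=1+\frac2y=q\Big(1+\frac1y\Big)>4,\qquad 2+y\le q^2\le\Lambda,\qquad qy\le1,\qquad q>\frac{14}9.$$
We also use $y/(1+y)^3\le4/27$.

*Reductions.* We use induction on $m$, the case $m=0$ being trivial. Suppose that $r_k\le r_l$ and $c_k\le c_l$ for distinct $k,l\in U$, and replace $(r_k,c_k)$ by $(r_l,c_l)$. No value of $F$ decreases, and the hypothesis for $k$ becomes the same as that for $l$. So we may replace every pair by a maximal one, and then sort so that
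$$r_1\le\dots\le r_m,\qquad c_1\ge\dots\ge c_m.$$
If $r_1\le r_0$, absorb $r_1$ into $r_0$ and delete index 1. The hypothesis is preserved, and the result follows by induction because $2<\Lambda^{1/2}$. The case $c_m\le c_0$ is similar. We therefore assume $r_1>r_0$ and $c_m>c_0$.

Define
$$R_k=\sum_{l=0}^kr_l,\qquad C_k=c_0+\sum_{l>k}c_l,\qquad u_k=\frac{R_{k-1}}{r_k},\qquad w_k=\frac{C_k}{c_k},$$
$$g_k=\frac1\Lambda\Big(1+\frac1{u_k}\Big)\Big(1+\frac1{w_k}\Big)=\frac1\Lambda\,\frac{R_k}{R_{k-1}}\,\frac{C_{k-1}}{C_k}.$$
Then $F(U)^2\le(R_mc_0)(r_0C_0)=\Lambda^m(r_0c_0)^2\prod g_k$, so it suffices to show that $\prod g_k\le1$. We know that
$$u_kw_k\ge y(1+y),\quad u_{k+1}\le1+u_k,\quad w_k\le1+w_{k+1},\quad u_1<1,\quad w_m<1.\tag{2.1}$$

*Bounds for one and two indices.* The hypothesis gives $r_kc_k\le\kappa R_{k-1}C_k$ and $r_{k+1}c_{k+1}\le\kappa R_{k-1}(c_k+C_{k+1})$. With $w=w_k$ and $w'=w_{k+1}$, it follows that
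$$\Lambda g_k\le X(w):=(1+\kappa w)\Big(1+\frac1w\Big),$$
$$\Lambda^2g_kg_{k+1}\le Y(w,w'):=\Big[1+\kappa\Big(w+w'+\frac{1+w'}w\Big)\Big]\Big(1+\frac1w\Big)\Big(1+\frac1{w'}\Big).$$

If $u_k,w_k\ge y$, then $g_k\le1$. This is immediate when $w_k\ge1+y$. Otherwise it holds because $X$ is convex and $X(y)=X(1+y)=\Lambda$.

Now let $1+y\le w\le1+w'$. Since $\kappa\ge1$,
$$Y(w,w')\le\kappa\big[1+w+(1+w')(1+1/w)^2\big](1+1/w').$$
The bracket exceeds its value at $w=1+y$ by
$$(w-1-y)\Big(1-\frac{(1+w')(q+1+1/w)}{w(1+y)}\Big)\le0.$$
Using $2+y\le q^2$ and $\kappa q^2/\Lambda^2=y/(1+y)^3$, we obtain
$$Y(w,w')\le\Lambda^2\psi(w'),\qquad\psi(x):=\tfrac4{27}(2+x)(1+1/x).\tag{2.2}$$

Put $\Psi(x)=\max\{1,(x+3)/6\}$. The function $\psi$ is convex, is less than 1 at $x=1$ and $x=3$, and has slope less than $1/6$. Thus $\psi\le\Psi$ on $[1,\infty)$. Also,
$$\Psi(1+x)\,\frac{1+1/x}{q}\le\Psi(x)\qquad(x\ge1+y).\tag{2.3}$$
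For $x\le2$ this is clear. For $x\ge2$, the ratio $\Psi(1+x)(1+1/x)/\Psi(x)$ is largest at $x=3$, where it equals $14/9$.

*Runs.* Take a maximal interval of indices on which $w_k>1+y$. If it contains an index with $u_k<y$, call the part from the first such index onwards a *forward run*. Define *backward runs* by reversing the order and exchanging $u$ and $w$. By (2.1), every index with $u_k<y$ or $w_k<y$ lies in a run. Hence $g_k\le1$ outside the runs.

Consider a forward run $i,\dots,j$ with $j>i$. By (2.1), $j<m$ and $w_j\le2+y<3$. Let $h$ be the largest index in the run for which $h=i+1$ or $u_h<y$. We claim that
$$g_i\cdots g_h\le\psi(w_h).$$
For $h=i+1$ this is (2.2). Otherwise put $\ell=h-i+1\ge3$. From $r_hc_h\le\kappa R_{i-1}C_{i-1}$ and $R_h\le(1+y)r_h$ we get
$$\frac{R_h}{R_{i-1}}\le\frac{q^{\ell-1}(1+w_h)}y,\qquad\frac{C_{i-1}}{C_h}\le q^{\ell-1}\Big(1+\frac1{w_h}\Big).$$
The claim follows because
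$$\frac{q^{2\ell-2}}{y\Lambda^\ell}\le\frac{q^4}{y\Lambda^3}=\frac{qy^2}{(1+y)^3}\le\frac4{27}.$$
Repeated use of (2.3) and $w_{k-1}\le1+w_k$ now gives
$$g_i\cdots g_h\prod_{k=h+1}^j\frac{1+1/w_k}q\le\Psi(w_j)=1.\tag{2.4}$$
Call $h+1,\dots,j$ the *tail* of the run. There $u_k\ge y$, so the factor for $k$ in (2.4) is at least $g_k$.

Suppose that $k$ lies in both a forward and a backward run. The backward run contains an index to the right of $k$ with $w<y$, and this lies beyond the forward run. So $u>1+y$ from $k$ to the end of the forward run. That run therefore has more than one index, and $k$ is in its tail, because $u_h<1+y$. By symmetry, $k$ is in both tails. Since $q^2\le\Lambda$, the product of its two factors is still at least $g_k$.

Finally, consider a forward run with a single index $k$. Then $w_{k+1}\le1+y$ and $u_{k+1}<1+y$, so $k+1$ lies in no run. We claim that
$$g_k\,g_{k+1}^{1/2}\le1.\tag{2.5}$$
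It suffices to show that $X(w)Y(w,w')\le\Lambda^3$ when $1+y\le w\le1+w'\le2+y$. The product $XY$ is a positive combination of monomials, so it is convex in $(\log w,\log w')$. Since $\log(1+w')$ is convex in $\log w'$, the region lies, in these coordinates, in the triangle whose corners correspond to
$$(w,w')=(1+y,\,y),\quad(1+y,\,1+y),\quad(2+y,\,1+y).$$
At the first corner, $X=\Lambda$ and $Y=\Lambda^2$. At the second, $X=\Lambda$ and $Y\le\Lambda^2$ by (2.2). At the third,
$$\frac{XY}{\Lambda^3}=\Big(1+\frac2{(1+y)(2+y)^2}\Big)\Big(1-\frac4{(1+y)^2(2+y)^2}\Big)\le1.$$
This proves (2.5).

An index outside the runs is used in (2.5) at most once from each side. Multiplying (2.4), (2.5) and their backward versions over all runs gives $\prod g_k\le1$. $\square$

## 3. Properties of $P$.

Regard $P$ as a weighted bipartite graph with row vertices $i$ and column vertices $j'$. For $z\in\mathbb R^{2n}$, let
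$$\mathcal E(z)=\sum_{i,j}p_{ij}(z_i-z_{j'})^2.$$
This form has eigenvalues $1\pm\sigma_k$, so $1-\sigma_2$ is its minimum over unit vectors orthogonal to $e$.

We make two observations. First, if one side of a cut consists of rows $I$ and columns $J$, then the masses of $P$ on $I\times J^c$ and $I^c\times J$ differ by $|I|-|J|$. Second, if $(i_1,j_2),(i_2,j_3),\dots,(i_\ell,j_1)$ are nonzero positions, then, reading subscripts cyclically,
$$\prod_{t=1}^\ell p_{i_tj_{t+1}}\ge\kappa^{-\ell}\prod_{t=1}^\ell r_{i_t}c_{j_t}.\tag{3.1}$$
This turns bounds inside blocks into bounds on the links between them.

THEOREM 3.1. *If $A\in\mathcal M(n,\kappa)$, then for all $z\in\mathbb R^{2n}$,*
$$(\max z-\min z)^2\le76\,\mathcal E(z)/\mu.\tag{3.2}$$
*Consequently, $1-\sigma_2\ge\mu/(38n)$.*

*Proof.* Sort the components as $z_{(1)}\ge\dots\ge z_{(2n)}$, and let $\varepsilon_k>0$ be the weight of the cut after the first $k$ vertices. Then $\mathcal E(z)\ge\sum\varepsilon_k(z_{(k)}-z_{(k+1)})^2$. By Cauchy-Schwarz, it is enough to show that $\sum1/\varepsilon_k\le76/\mu$.

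Let $\varepsilon$ be the $s$th smallest of these weights, and suppose that $\varepsilon\le1/(4n\sqrt\kappa)$. By the first observation, the $s$ lightest cuts divide $P$ into $s+1$ nonempty square diagonal blocks. Each block has total mass within $\varepsilon$ of its order, and every entry outside the blocks is at most $\varepsilon/2$. As $\varepsilon<1$, each block has support by the Frobenius-König theorem. Permute columns within blocks to make the main diagonal positive.

Since $P$ is irreducible, its digraph has a simple cycle that is not confined to one block. Split this cycle into $\ell\ge2$ maximal paths inside blocks, allowing paths with one vertex. Let the $t$th path run from $j_t$ to $i_t$ in a block of order $N_t$. Its arcs, together with the diagonal entries off the path, show that the block retains support when row $i_t$ and column $j_t$ are deleted. Theorem 2.1 gives
$$r_{i_t}c_{j_t}\ge\tfrac12\Lambda^{-(N_t-1)/2}.$$
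Consecutive paths lie in different blocks, so $N_t+N_{t+1}\le n-s+1$. By (3.1),
$$\varepsilon\ge\kappa^{-1}\Lambda^{-(n-s-1)/4}=\mu\Lambda^{(s-1)/4}.$$

Since $\Lambda^{1/4}>1.43$, these light cuts contribute at most $4/\mu$ to $\sum1/\varepsilon_k$. The others contribute at most $8n^2\sqrt\kappa\le72/\mu$, because $n^2\le9\Lambda^{(n-2)/4}$. This proves (3.2). The last assertion follows from $\|z\|^2\le\frac n2(\max z-\min z)^2$ for $z\perp e$. $\square$

To get the sharp constant, we look more closely at how the weak links can be arranged.

THEOREM 3.2. *If $A\in\mathcal M(n,\kappa)$, then $1-\sigma_2\ge(4-o(1))\mu/n$.*

*Proof.* Let $n$ be large and put $\tau=\Lambda^{-n/5}$. By the theorems of Birkhoff and Carathéodory, $P$ is a convex combination of at most $n^2$ permutation matrices. The sum of the terms with coefficient at least $\tau$ is a positive multiple of a doubly stochastic matrix. After permutation, it is therefore a direct sum of fully indecomposable matrices [2], say of orders $n_1\ge\dots\ge n_s$.

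Partition $P$ in the same way. Each diagonal block is fully indecomposable, is connected by entries of size at least $\tau$, and has mass within $n^3\tau$ of its order. Entries outside the blocks are at most $n^2\tau$. A fully indecomposable matrix retains support when any row and column are deleted [2]. So Theorem 2.1 gives
$$r_ic_j\ge(1-o(1))\Lambda^{-(n_b-1)/2}\tag{3.3}$$
for every row $i$ and column $j$ of block $b$.

Draw an arc $b\to b'$ whenever the off-diagonal block $(b,b')$ is nonzero. This digraph is strongly connected. By (3.1) and (3.3), a simple cycle of length at least 3 would imply
$$n^2\tau\ge(1-o(1))\kappa^{-1}\Lambda^{-n/6},$$
which is false. Hence every arc lies on a cycle of length 2, and the underlying graph is a tree.

Let $\alpha=\{b,b'\}$, with $b<b'$, be an edge of this tree. Removing it gives a cut with equal numbers of rows and columns on each side. The blocks $(b,b')$ and $(b',b)$ therefore have the same mass, $\varepsilon_\alpha$. Applying (3.1) with $\ell=2$ gives
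$$\varepsilon_\alpha\ge(1-o(1))\,\mu\,\Lambda^{t_\alpha/4},\qquad t_\alpha=n-n_b-n_{b'}.\tag{3.4}$$

Now take a unit vector $z\perp e$ with $\mathcal E:=\mathcal E(z)=1-\sigma_2$. We may assume that $\mathcal E\le\mu$. Within a block, $z$ varies by at most $\beta=(2n\mu/\tau)^{1/2}$, which is exponentially small. Form $\tilde z$ by replacing $z$ on each block with one of its values there. The jump of $\tilde z$ across $\alpha$ has size at most $(\mathcal E/(2\varepsilon_\alpha))^{1/2}+2\beta$.

Let $N_\alpha$ be the number of rows on the side of $\alpha$ containing $b'$. The indicator vector of that side has distance $(2N_\alpha(n-N_\alpha)/n)^{1/2}$ from the constant vectors. Up to a constant, $\tilde z$ is the sum of these indicators multiplied by the jumps. Its own distance from the constants is $1-o(1)$, so
$$1-o(1)\le\mathcal E^{1/2}\sum_\alpha\Big(\frac{N_\alpha(n-N_\alpha)}{n\,\varepsilon_\alpha}\Big)^{1/2}.\tag{3.5}$$

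The edge $\{1,2\}$, if present, contributes at most $(1+o(1))(n/(4\mu))^{1/2}$ to the sum. Any other edge misses one of the two largest blocks. For such an edge $n_{b'}\le t_\alpha$, and so $N_\alpha\le n-n_b\le2t_\alpha$. Moreover, the number of edges is $s-1\le t_\alpha+1$ for every $\alpha$. By (3.4), all the other edges together contribute at most
$$(1+o(1))\,\mu^{-1/2}\max_{t\ge0}\,(t+1)\sqrt{2t}\,\Lambda^{-t/8}=O(\mu^{-1/2}).$$
Thus (3.5) gives $1-o(1)\le(\mathcal E/\mu)^{1/2}(\sqrt n/2+O(1))$, as required. $\square$

## 4. The slowest matrices.

The last proof tells us to look for two blocks of nearly equal order, joined where $r_ic_j$ is least.

Define a matrix $G_N$ with indices $0,\dots,N-1$ as follows. Divide $1,\dots,N-1$ into consecutive groups of two, with a final group of one if $N$ is even. Row 0 and column 0 consist of ones. For $k,l\ge1$, the $(k,l)$ entry is $1/\kappa$ if $k=l$, is 1 if the group of $k$ precedes that of $l$, and is 0 otherwise. For example, when $\kappa=1$,
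$$G_5=\begin{bmatrix}1&1&1&1&1\\1&1&0&1&1\\1&0&1&1&1\\1&0&0&1&0\\1&0&0&0&1\end{bmatrix}.$$
With $\kappa=1$ and groups of one throughout, we would get a permutation of the Hessenberg matrix in [13]. Pairing the indices increases the growth of the scaling factors over two rows from 4 to $2+\sqrt5$.

Let $E$ have a 1 in position $(0,0)$ and zeros elsewhere. Choose $n_1+n_2=n$ with $|n_1-n_2|\le2$, taking both odd if $n$ is even, and set
$$W_n=\begin{bmatrix}G_{n_1}&E/\kappa\\E^T/\kappa&G_{n_2}\end{bmatrix}.$$
This matrix is irreducible and has a positive main diagonal, so $W_n\in\mathcal M(n,\kappa)$.

THEOREM 4.1. *Let $\theta=1$ for even $n$, and $\theta=\Lambda^{1/4}(1+\sqrt\kappa)^{-1/2}$ for odd $n$. In the balanced form of $W_n$, the two linking entries have a common value $p\le\theta\mu$, and*
$$1-\sigma_2\le\frac{pn}{n_1n_2}\le(4+o(1))\frac{\theta\mu}n.$$

*Proof.* Work in one diagonal block, of order $N$. By uniqueness of the scaling, the members of a group share a row factor $\rho$ and a column factor $\gamma$. Fix a group, of size $b$. Let $R$ be the sum of the row factors over index 0 and the earlier groups. Let $C$ be the sum of the column factors over index 0 and the later groups. The row and column sums for our group read
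$$\rho\gamma/\kappa+\rho C=1=\rho\gamma/\kappa+R\gamma.$$
Thus $R/\rho$ and $C/\gamma$ have a common value $u$, and $\rho\gamma(1/\kappa+u)=1$.

The rows counted in $R$ contain all the mass of the columns in the earlier groups, and they outnumber those columns by one. Their mass in the remaining columns of the block is therefore at most 1:
$$\rho\gamma\,u(u+b)=R(C+b\gamma)\le1.$$
Hence $u(u+b-1)\le1/\kappa$. Passing the group multiplies $R$ by $1+b/u$. This is at least $\Lambda$ if $b=2$, and at least $1+\sqrt\kappa$ if $b=1$.

Column 0 shows that the final value of $R$ is at most $1/c_0$. So $r_0c_0\le\Lambda^{-(N-1)/2}$ for odd $N$, with an extra factor $\Lambda^{1/2}/(1+\sqrt\kappa)$ for even $N$.

The linking entries are equal by the first observation of §3. Their product is $\kappa^{-2}$ times the product of the two values of $r_0c_0$, which gives $p\le\theta\mu$. To finish, evaluate $\mathcal E$ at a unit vector orthogonal to $e$ that is constant on each block. $\square$

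This proves (1.1). For odd $n$ we have $\theta<2^{1/4}$, since $\Lambda<2\kappa+3$. When $\kappa=1$, we have $\theta<1.015$.

Now let $n=2N$ with $N\ge3$ odd. Reversing the order of columns $1,\dots,N-1$ turns $G_N$ into a symmetric matrix $\widehat G$. Thus
$$A_n=\begin{bmatrix}E/\kappa&\widehat G\\\widehat G&E/\kappa\end{bmatrix}$$
is a symmetric column permutation of $W_n$.

For symmetric $A$, the local behaviour of the methods in [9] is governed by $J=P+I$. Write $\lambda_1\le\lambda_2\le\cdots$ for its eigenvalues, and note that $\lambda_1\ge1-\sigma_2$.

LEMMA 4.2. *For $A_n$, we have $\lambda_1\le4\mu/n$ and $\lambda_1/\lambda_2=O(\Lambda^{-n/16})$.*

*Proof.* By uniqueness, the symmetric scaling vector has two equal halves. So $P$ has diagonal blocks $pE$ and equal off-diagonal blocks $Z$. The matrix $\widehat P=Z+pE$ is the balanced form of $\widehat G+E/\kappa$, and $J$ is orthogonally similar to
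$$(I+\widehat P)\oplus(I-\widehat P+2pE).$$
Testing the second summand with $e$ gives $\lambda_1\le2p/N\le4\mu/n$. The decomposition also shows that $\lambda_2\ge1-\sigma_2(\widehat P)$.

A multiple of $\widehat G+E/\kappa$ lies in $\mathcal M(N,\kappa+1)$, and $\Lambda(\kappa+1)\le2\Lambda\le\Lambda^{3/2}$. Theorem 3.1 therefore gives $1/\lambda_2=O(n\Lambda^{3n/16})$. $\square$

## 5. Stationary iterative methods.

Let $A$ be symmetric, and apply one sweep of successive over-relaxation (SOR), with $0<\omega<2$, to each Newton system, as in [9, (4.1)]. The case $\omega=1$ is the Gauss-Seidel method of [9], a close relative of that of Livne and Golub [11].

Let $D$ and $L$ be the diagonal and strictly lower triangular parts of $J$ in the chosen ordering. By [9, Corollary 4.2 and Theorem 4.3], which rest on [12, Theorem 10.3.1], the root-convergence factor $R_\omega$ is the spectral radius of $I-M^{-1}J$, where $M=D/\omega+L$.

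THEOREM 5.1.

(a) *For every symmetric $A\in\mathcal M(n,\kappa)$ and every ordering,*
$$1-R_1\ge(8-o(1))\,\mu/n,\qquad1-R_{\omega_*}\ge(1-o(1))\sqrt{2\mu/n},$$
*where $1/\omega_*=1/2+\sqrt{2\mu/n}$.*

(b) *For $A_n$, with $n\equiv2\pmod4$, every ordering and every $\omega\in(0,2)$,*
$$1-R_1\le(8+o(1))\,\mu/n,\qquad1-R_\omega\le(4+o(1))\sqrt{2\mu/n}.$$

*Proof.* Write $M=tD+J/2+K$, where $t=1/\omega-1/2$ and $K=(L-L^T)/2$. Since $P$ is symmetric and stochastic, $I\preceq D\preceq2I$ and
$$\|x\|_J^2=\sum_{i>j}p_{ij}|x_i+x_j|^2+2\sum_ip_{ii}|x_i|^2,\qquad\|x\|_{I-P}^2=\sum_{i>j}p_{ij}|x_i-x_j|^2,$$
where $\|x\|_H^2=x^*Hx$. Also,
$$x^*Kz=\frac14\sum_{i>j}p_{ij}\big[\overline{(x_i-x_j)}(z_i+z_j)-\overline{(x_i+x_j)}(z_i-z_j)\big].$$
So, whatever the ordering,
$$|x^*Kz|\le\tfrac14\big(\|x\|_{I-P}\|z\|_J+\|x\|_J\|z\|_{I-P}\big).\tag{5.1}$$

(a) Let $\nu$ be an eigenvalue of $I-M^{-1}J$, with eigenvector $v$ normalised by $v^*Dv=1$. Put $a=v^*Jv$ and $k=|v^*Kv|$. Then $\|v\|_{I-P}^2\le2-a$, so (5.1) gives $k^2\le a(2-a)/4$. As $v^*Kv$ is imaginary,
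$$1-|\nu|^2=\frac{2ta}{(t+a/2)^2+k^2}\ge\frac{2ta}{t^2+ta+a/2}.$$
The right side increases with $a$. Furthermore,
$$1=\|v\|^2+\sum_ip_{ii}|v_i|^2\le a/\lambda_1+a/2,$$
so $a\ge(4-o(1))\mu/n$ by Theorem 3.2. Now take $t=1/2$ or $t=\sqrt{2\mu/n}$, and use $1-|\nu|\ge(1-|\nu|^2)/2$.

(b) Kahan's bound $R_\omega\ge|\omega-1|$ (see [16]) gives $1-R_\omega\le4t$. By Lemma 4.2, this settles the case $t<\sqrt{\lambda_1}/2$. Assume from now on that $t\ge\sqrt{\lambda_1}/2$, and put
$$T=J^{-1/2}MJ^{-1/2},\qquad b=t/\lambda_1,\qquad\delta=\sqrt{\lambda_1/\lambda_2}.$$
By Lemma 4.2, $\delta$ is exponentially small. Let $\zeta_i$ and $s_i$ be the eigenvalues and singular values of $T$, in order of decreasing modulus. The iteration matrix has eigenvalues $1-1/\zeta_i$, so
$$1-R_\omega\le1/|\zeta_1|,\qquad\sum_i\zeta_i=t\operatorname{tr}(J^{-1}D)+n/2\ge b.\tag{5.2}$$

If $\|x\|_J=\|z\|_J=1$, then (5.1) gives
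$$|x^*Mz|\le2t\|x\|\|z\|+\|x\|+\|z\|+\tfrac12.\tag{5.3}$$
Here $\|x\|\le\lambda_1^{-1/2}\le2b$. If $x$ is orthogonal to the first eigenvector of $J$, this improves to $\|x\|\le\delta\lambda_1^{-1/2}$. The same holds for $z$, and we also have $\frac12\le\lambda_2^{-1/2}=\delta\lambda_1^{-1/2}$.

Thus $s_1=O(b)$. Restricting both vectors in (5.3) shows that $T$ is within $O(\delta b)$ of a matrix of rank at most two, so $s_3=O(\delta b)$. By Weyl's product inequality,
$$|\zeta_3|\le(s_1s_2s_3)^{1/3}=o(b/n).$$
From (5.2), $|\zeta_1|\ge(1-o(1))b/2$. Therefore
$$1-R_\omega\le\min\{4t,\,(2+o(1))\lambda_1/t\}\le(1+o(1))\sqrt{8\lambda_1},$$
which gives the bound for SOR.

When $t=1/2$, we also have $\lambda_1^{-1/2}=O(\delta b)$. Restricting only $z$ in (5.3) then gives $s_2=O(\delta b)$, so $|\zeta_2|\le(s_1s_2)^{1/2}=o(b/n)$. Now (5.2) yields $|\zeta_1|\ge(1-o(1))b$, and $1-R_1\le(2+o(1))\lambda_1$. $\square$

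By (1.1), the worst value of $1-\sigma_2^2$ is also $(8+o(1))\mu/n$. Thus Gauss-Seidel and SK have the same worst rate per sweep, including the leading constant. In the worst case, Gauss-Seidel retains only a factor of two in cost, because its sweep needs one pass through $A$ and an SK sweep needs two.

## 6. Newton's method.

For symmetric $A$, let $f(x)=\mathcal D(x)Ax-e$ have the positive zero $x_*$, and let $x_+$ be the result of an exact Newton step from $x$. The algorithm of [9] monitors $\|f(x)\|$, so we measure quadratic convergence by
$$\Gamma(A)=\limsup_{x\to x_*}\frac{\|f(x_+)\|}{\|f(x)\|^2}.$$

THEOREM 6.1. *Every symmetric $A\in\mathcal M(n,\kappa)$ satisfies $\Gamma(A)\le38^2\,n^{3/2}/\mu^2$. If $n\equiv2\pmod4$ and $n\ge6$, then $\Gamma(A_n)\ge n^{3/2}/(20\mu^2)$.*

*Proof.* Put $B=\mathcal D(x)A\mathcal D(x)$. Then $x_+=x\circ(e+d)$, where $(B+\mathcal D(Be))d=-f(x)$. Expanding gives $f(x_+)=d\circ Bd$. Since $J$ is nonsingular, $f$ is locally invertible at $x_*$, and so
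$$\Gamma(A)=\max_{d\ne0}\frac{\|d\circ Pd\|}{\|Jd\|^2}.$$

Applying (3.2) to $z=(d,-d)$ gives
$$\|d\|_\infty^2\le38\,d^TJd/\mu\le38\,\|Jd\|^2/(\mu\lambda_1).$$
Also, $\|Pd\|\le\|Jd\|/\lambda_1$. Hence $\Gamma(A)\le(38/\mu)^{1/2}\lambda_1^{-3/2}$, and the upper bound follows from $\lambda_1\ge\mu/(38n)$.

For $A_n$, take $d$ to be a unit eigenvector for $\lambda_1$. Since $\|d\circ d\|\ge n^{-1/2}$, we get $\Gamma(A_n)\ge(1-\lambda_1)/(\sqrt n\,\lambda_1^2)$. Now use $\lambda_1\le4\mu/n<1/5$. $\square$

The same matrix shows how little a residual test can guarantee about the scaling factors. Double the first half of $x_*$ for $A_n$, and halve the second. The residual then has only two nonzero components, $3p$ and $-3p/4$. For the zero-one matrix $A_{46}$, its norm is below $4\times10^{-7}$. This passes the default tolerance of $10^{-6}$ in [9], although every component of the scaling is wrong by a factor of two.

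## 7. Conclusions.

An a priori rate for balancing does exist for fully indecomposable matrices with zeros. In terms of $n$ and $\kappa$, the best possible bound on the spectral gap is of order $\mu/n$, with leading constant 4 in even dimensions. One symmetric family is asymptotically extremal for SK and Gauss-Seidel. It is also extremal, up to constant factors, for optimally tuned SOR and for the Newton residual constant.

These results concern asymptotic rates. They do not give a lower bound on the number of matrix-vector products that the conjugate gradient algorithm of [9] needs to meet a fixed residual tolerance. The leading constant in odd dimensions also remains open: for zero-one matrices we have confined it to the interval $[4,4.06]$.

## REFERENCES

[1] Z. ALLEN-ZHU, Y. LI, R. OLIVEIRA AND A. WIGDERSON, *Much faster algorithms for matrix scaling*, Proc. FOCS 2017; arXiv:1704.02315.

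[2] R. A. BRUALDI AND H. J. RYSER, *Combinatorial Matrix Theory*, CUP, 1991.

[3] M. FIEDLER, *Bounds for eigenvalues of doubly stochastic matrices*, Linear Algebra Appl., 5 (1972), pp. 299–310.

[4] J. FRANKLIN AND J. LORENZ, *On the scaling of multidimensional matrices*, Linear Algebra Appl., 114/115 (1989), pp. 717–735.

[5] K. HE, *Global Sinkhorn convergence and spectral stability of matrix scaling*, arXiv:2611.08963 (2026).

[6] B. KALANTARI AND L. KHACHIYAN, *On the complexity of nonnegative-matrix scaling*, Linear Algebra Appl., 240 (1996), pp. 87–103.

[7] B. KALANTARI, I. LARI, F. RICCA AND B. SIMEONE, *On the complexity of general matrix scaling and entropy minimization via the RAS algorithm*, Math. Program., 112 (2008), pp. 371–401.

[8] P. A. KNIGHT, *The Sinkhorn-Knopp algorithm: convergence and applications*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 261–275.

[9] P. A. KNIGHT AND D. RUIZ, *A fast algorithm for matrix balancing*, IMA J. Numer. Anal., 33 (2013), pp. 1029–1047.

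[10] T. LEHMANN, M.-K. VON RENESSE, A. SAMBALE AND A. USCHMAJEW, *A note on overrelaxation in the Sinkhorn algorithm*, Optim. Lett., 16 (2022), pp. 2209–2220.

[11] O. E. LIVNE AND G. H. GOLUB, *Scaling by binormalization*, Numer. Algorithms, 35 (2004), pp. 97–120.

[12] J. M. ORTEGA AND W. C. RHEINBOLDT, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

[13] B. N. PARLETT AND T. L. LANDIS, *Methods for scaling to doubly stochastic form*, Linear Algebra Appl., 48 (1982), pp. 53–79.

[14] R. SINKHORN AND P. KNOPP, *Concerning nonnegative matrices and doubly stochastic matrices*, Pacific J. Math., 21 (1967), pp. 343–348.

[15] A. THIBAULT, L. CHIZAT, C. DOSSAL AND N. PAPADAKIS, *Overrelaxed Sinkhorn-Knopp algorithm for regularized optimal transport*, Algorithms, 14 (2021), article 143.

[16] D. M. YOUNG, *Iterative Solution of Large Linear Systems*, Academic Press, 1971.
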